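# Gaussian Steps Before Pipage Rounding: Better Guarantees for Max k-Cut with Given Sizes of Parts in Graphs and Uniform Hypergraphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pipage rounding approximates MAX $k$-CUT with given sizes of parts in $r$-uniform hypergraphs within $\lambda_r=1-(1-1/r)^r-r^{-r}$. For every fixed $r\ge2$ we give a randomized polynomial-time algorithm with a better expected ratio. The number of parts and their sizes are arbitrary, and the sizes are met exactly. For graphs the ratio rises from $1/2$ to $7/9$. As $r\to\infty$ it is at least $1-e^{-1}+(3/2-o(1))/(er)$, and under the Unique Games Conjecture the coefficient $3/2$ is best possible.

**Keywords:** approximation algorithm, semidefinite relaxation, pipage rounding, max cut, cardinality constraints

## 1. Introduction

Semidefinite relaxations give better cuts than linear ones, but the usual ways of rounding them do not control the sizes of the parts. Pipage rounding controls the sizes exactly, but uses only the marginals of a solution. This paper combines the two.

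An instance of HYP MAX $k$-CUT WITH GSP consists of a hypergraph $(V,E)$, edge weights $w_S\ge0$, and positive integers $n_1,\dots,n_k$ with sum $|V|$. One seeks a partition of $V$ into parts of these sizes that maximizes the weight of the edges meeting at least two parts. Ageev and Sviridenko (2004) obtained the ratio $\min_{S\in E}\lambda_{|S|}$, and showed that $\lambda_r$ is the integrality gap of their relaxation on $r$-uniform hypergraphs. Here $\lambda_2=1/2$ and $\lambda_r=1-e^{-1}+1/(2er)+O(r^{-2})$. We know of no published improvement that allows arbitrary $k$ and arbitrary sizes.

**Theorem 1.** *For every fixed $r\ge2$, HYP MAX $k$-CUT WITH GSP on $r$-uniform hypergraphs, with $k$ and the sizes part of the input, has a randomized polynomial-time algorithm that always returns a feasible partition and has expected weight at least $\alpha_r\mathrm{OPT}$, where*

*(a) $\alpha_2=7/9$;*

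*(b) $\alpha_r>\lambda_r$ for every $r\ge3$;*

*(c) $\alpha_r\ge1-e^{-1}+(3/2-o(1))/(er)$ as $r\to\infty$.*

Section 2 describes the general method. It reduces the design of an algorithm to an inequality about a single edge.

Section 3 proves (a). The constant $7/9$ is not claimed to be optimal, and better ratios are known for some special choices of sizes.

Section 4 proves (b), with a gain that we do not evaluate, and (c). It ends by showing that (c) is asymptotically best possible under the Unique Games Conjecture.

## 2. Gaussian rules: a general description

We call the indices of the parts *labels*. For a nonnegative matrix $x=(x_{ui})$ with rows $x_u$, put

$$F_S(x)=\sum_{\sigma\in[k]^S\text{ nonconstant}}\ \prod_{u\in S}x_{u\sigma(u)},\qquad F(x)=\sum_{S\in E}w_SF_S(x).$$

The function $F$ is monotone and homogeneous of degree $r$. Call $x$ *feasible* if its row sums are $1$ and its column sums are $n_i$. Pipage rounding converts a feasible $x$ in polynomial time into a feasible partition of weight at least $F(x)$ (Ageev and Sviridenko, 2004, Section 4). In particular, $F(x)\le\mathrm{OPT}$ for feasible $x$.

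**Definition 1.** A *local system* is a consistent family of distributions of labels $(X_u)_{u\in A}$, $|A|\le r$, for which the matrix with entries $\Pr(X_u=i,X_v=j)$ is positive semidefinite. We write $x_{ui}=\Pr(X_u=i)$, let $\nu_S$ be the probability that $S$ is not monochromatic, and put

$$\Delta_{uv}=\sum_{i,j}|\Pr(X_u=i,X_v=j)-x_{ui}x_{vj}|.$$

If each vertex passes its label through its own independent random channel, the result is again a local system. Indeed, the matrix undergoes a block-diagonal congruence, and positive semidefinite diagonal blocks are added. No $\Delta_{uv}$ with $u\ne v$ increases.

With a local system we associate standard normal variables $\xi_{ui}$. The vectors $(\xi_{ui})_{u\in V}$ are Gaussian and independent for different $i$. The $i$th has the same correlations as the indicators of the events $X_u=i$. Constant indicators receive independent variables.

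**Definition 2.** A *rule* is a random function $\phi$, shared by all vertices and independent of $\xi$, that maps a probability vector $p$ and a point of $\mathbb R^k$ to a probability vector. Every realization must satisfy $\mathbb E_\xi\,\phi(p,\xi)=p$ for standard normal $\xi$. The rule has *ratio* $\alpha\le1$ if, for every local system and every $r$-set $S$, the rows $x'_u=\phi(x_u,\xi_u)$ satisfy $\mathbb EF_S(x')\ge\alpha\nu_S$.

We use two classical facts about normal variables.

- If $(\xi_i,\xi_i')$ are independent normal pairs with correlations $\rho_i$, then a function of $\xi$ and a function of $\xi'$ have correlation at most $\max_i|\rho_i|$ in absolute value (Gebelein's inequality).
- The derivative of $\mathbb E\,G(\xi)$ with respect to the correlation of $\xi_u$ and $\xi_v$ is $\mathbb E\,\partial_u\partial_vG(\xi)$ (the Plackett–Slepian formula).

As usual, we treat solutions of semidefinite programs and normal samples as exact.

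**Lemma 1.** *Fix $r$. If for every fixed $k$ there is an efficiently computable rule of ratio $\alpha$, then for every $\varepsilon>0$ there is a randomized polynomial-time algorithm with expected ratio $\alpha-5\varepsilon$, with $k$ part of the input.*

The conditioning step below follows Barak et al. (2011) and Raghavendra and Tan (2012). We use a different potential in order to handle parts of very different sizes. Assume $\varepsilon<1/5$.

**Algorithm.**

1. Send each part independently to one of $\lceil1/\varepsilon\rceil$ uniformly random buckets, and merge the parts in each bucket. From now on $k$, $n_i$ and OPT refer to the merged instance. Put $\tau=\varepsilon/(rk)$, and let $T$ be a large constant.
2. Maximize $\sum w_S\nu_S$ over consistent distributions on sets of at most $T+r$ vertices. Require that conditioning on the labels of any $T$ or fewer vertices gives a local system with feasible marginals. This is a semidefinite program of polynomial size, with value at least OPT.
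3. Choose $t\in\{0,\dots,T-1\}$ uniformly. Repeat $t$ times: find $v$ maximizing $D_v=\sum_in_i^{-1}\sum_ux_{ui}^2\Delta_{uv}^2$, sample $X_v$, and condition on it. Let $x$ denote the resulting marginals.
4. Call label $i$ *light* at $u$ if $x_{ui}<\tau$, and *heavy* otherwise. Let $\pi_u$ be the light mass at $u$. Whenever $X_u$ is light, resample it from $x_u$ conditioned on the heavy labels. Apply the rule to the new local system, obtaining $x'$. Put $\hat x_{ui}=x_{ui}$ for light labels and $\hat x_{ui}=(1-\pi_u)x'_{ui}$ for heavy ones.
5. Let $N_i=\sum_u\hat x_{ui}$ and $1+\chi=\max_iN_i/n_i$. Increase entries of $\hat x/(1+\chi)$ until it becomes a feasible matrix $x''$. Apply pipage rounding to $x''$, and split the merged parts arbitrarily into the original sizes.

**Correctness and analysis.** An edge cut by an optimal partition remains cut after Step 1 with probability at least $1-\varepsilon$. Splitting parts loses nothing. It therefore suffices to prove $\mathbb EF(x'')\ge(\alpha-4\varepsilon)\mathrm{OPT}$.

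We first estimate $F(\hat x)$. Note that $\hat x$ has row sums $1$ and mean $x$. Fix an edge $S$ and let $\omega=\prod_{u\in S}(1-\pi_u)\ge1-\varepsilon$. The terms of $F_S(\hat x)$ using only heavy labels have expectation at least $\omega\alpha(\nu_S-\sum_{u\in S}\pi_u)$.

The assignments using a light label have total mass $1-\omega\ge\omega\sum_{u\in S}\pi_u$. Choose some $v(u)\in S\setminus\{u\}$ for each $u\in S$. The constant assignments among them have expected mass at most

$$\sum_{u\in S}\ \sum_{i\text{ light at }u}x_{ui}x_{v(u)i}\le2\tau\sum_{u\in S}\sum_i(1-x_{ui})x_{v(u)i}\le2r\tau F_S(x).$$

Step 3 preserves the objective in expectation, and $F(x)\le\mathrm{OPT}$. Hence

$$\mathbb EF(\hat x)\ge(\alpha-3\varepsilon)\mathrm{OPT}.\tag{1}$$

We next bound $\chi$. On probability vectors define $\psi_i(p)=p_i^2(7+|p|^2)\le8p_i$, where $|\cdot|$ is the Euclidean norm. Its second derivative in a direction $d$ is

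$$2d_i^2(7+|p|^2)+8p_id_i\langle p,d\rangle+2p_i^2|d|^2\ge p_i^2|d|^2.$$

If $p+d$ is also a probability vector, then $p_i+sd_i\ge(1-s)p_i$ for $s\in[0,1]$. Taylor's formula shows that $\psi_i(p+d)$ exceeds its linear approximation by at least $p_i^2|d|^2/4$.

Conditioning on $X_v$ changes $x_u$ by a vector $d$ with $\mathbb Ed=0$ and $\mathbb E|d|^2\ge\Delta_{uv}^2/k$. Thus the potential $\sum_in_i^{-1}\sum_u\psi_i(x_u)$, which lies in $[0,8k]$, grows in expectation by at least $D_v/(4k)$. At the end of Step 3, $D=\max_vD_v$ therefore satisfies $\mathbb ED\le32k^2/T$.

After the resampling, every nonconstant label indicator has variance at least $\tau/2$. Gebelein's inequality gives $\mathrm{Cov}(\hat x_{ui},\hat x_{vi})\le\Delta_{uv}/\tau$ for $u\ne v$. The same bound holds for $u=v$, since $x_{ui}(1-x_{ui})\le\Delta_{uu}$. Label $i$ is heavy at no more than $n_i/\tau$ vertices, and only these contribute to the variance of $N_i$. By Cauchy–Schwarz, given the outcome of Step 3,

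$$\mathrm{Var}\,N_i\le n_i^2\,\tau^{-7/2}\sqrt D.$$

So we can choose the constant $T$ to make $r\tau^{1-r}\mathbb E\chi\le\varepsilon$.

Finally, $\hat x\le x/\tau$ gives $1+\chi\le1/\tau$, and so

$$F(\hat x)\le(1+\chi)^rF(x'')\le F(x'')+r\tau^{1-r}\chi\,\mathrm{OPT}.$$

Together with (1), this proves Lemma 1. □

## 3. Max k-Cut with given sizes of parts in graphs

Several special cases have been studied. For two parts, Feige and Langberg (2001) exceeded $1/2$. Raghavendra and Tan (2012) obtained about $0.858$ when both parts have linear size, and Makarychev et al. (2025) removed that restriction. For $k$ equal parts, Andersson (1999) obtained $1-1/k+\Omega(k^{-3})$. For three equal parts, Katzelnick et al. (2023) obtained $0.795$ by a computer-assisted analysis.

On the negative side, Heilman (2026) shows that the ratio $0.836\ldots$ is optimal for MAX 3-CUT under the Unique Games Conjecture. This bound applies to our problem too, since one can try all triples of sizes.

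We use the rule of Katzelnick et al. (2023). What is new is its analysis for any number of labels.

**The rule.** Choose a uniformly random order $\prec$ of the labels. A vertex with marginal vector $p$ takes the first label $i$ for which

$$\Phi(\xi_i)\le p_i\Big/\sum_{j\succeq i}p_j,$$

where $\Phi$ is the normal distribution function. For every order, label $i$ is taken with probability $p_i$.

We shall prove that this rule has ratio $0.778>7/9$. By Lemma 1, this gives Theorem 1(a). Write $\bar p=1-p$.

**Lemma 2.** *Let two events have probabilities $p,q$ and covariance $-g^2$, where $g\ge0.16$. Let $\xi,\xi'$ be standard normal with the same correlation as these events. Let $-\gamma$ be the covariance of the events $\Phi(\xi)\le p$ and $\Phi(\xi')\le q$. Then $\gamma\ge1.33\,g^{2.8}$. If $g\ge0.42$, then also*

$$\gamma\ge\frac1{2\pi}(4g^2)^{1/6}\arcsin(4g^2).$$

**Proof:** Let $\Sigma=4\sqrt{p\bar pq\bar q}\le1$. The correlation is $-s$, where $s=4g^2/\Sigma$. Put $A=\arcsin s$, $h=\ln(1/s)$, $t=\Phi^{-1}(p)$ and $t'=\Phi^{-1}(q)$. By continuity assume $s<1$. The Plackett–Slepian formula gives

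$$\gamma=\frac1{2\pi}\int_0^A\exp\left(-\frac{t^2+t'^2}{2(1+\sin z)}-\frac{(t+t')^2\sin z}{2\cos^2z}\right)dz.\tag{2}$$

We estimate the averages over $[0,A]$ of the two terms in the exponent.

Computing the Gaussian measure of a square in polar coordinates gives the standard identity

$$4p\bar p=\frac4\pi\int_0^{\pi/4}e^{-t^2/(2\cos^2z)}\,dz.$$

So $4p\bar p$ is log-convex in $t^2$ and is at most $e^{-t^2/2}$. Nonnegativity of probabilities gives $g^2\le\min\{pq,\bar p\bar q\}\le p\bar p$, and hence $|t|<2$. The inequality $4p\bar p\le e^{-3t^2/5}$ holds at $t=0$ and at $t=2$, where it reads $0.0889\ldots\le0.0907\ldots$. It therefore holds throughout this range. The same applies to $q$, so

$$e^{-(t^2+t'^2)/2}\ge\Sigma^{5/3}.$$

Moreover, the average of $1/(1+\sin z)$ is at most $s^{-1}\ln(1+s)$, because $\sin z$ has an increasing density on $[0,s]$.

For the second term, the derivative of $t$ with respect to $\frac12\ln(p/\bar p)$ is $2p\bar p/\Phi'(t)\le\sqrt{\pi/2}$. The bound $g^2\le\min\{pq,\bar p\bar q\}$ says that $|\frac12\ln(p/\bar p)+\frac12\ln(q/\bar q)|\le h$. Hence $(t+t')^2\le\pi h^2/2$, and the average of the second term is at most

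$$\frac{\pi h}4\cdot h\tan A\cdot\frac{\tan(A/2)}A.\tag{3}$$

The factor $h\tan A=h/\sqrt{e^{2h}-1}$ is unimodal, with maximum $0.4023\ldots$ near $s=0.45$. The last factor increases with $s$. On the ranges $s\le0.65$, $0.65\le s\le0.9$ and $s\ge0.9$, their product is at most $0.403\cdot0.522$, $0.369\cdot0.560$ and $0.218\cdot0.637$, respectively. So (3) is at most $h/6$.

Jensen's inequality in (2) now yields

$$\gamma\ge\frac{(4g^2)^{7/5}}{2\pi}\cdot As^{-37/30}\,\Sigma^{m(s)},\qquad m(s)=\frac{5\ln(1+s)}{3s}-\frac75.\tag{4}$$

The function $As^{-37/30}$ decreases to its minimum $1.203\ldots$ and then increases. The minimum occurs where $\tan A=37A/30$, at $s\approx0.674$. For $s\ge0.41$ we have $m(s)\le0$. Both claims follow in this range, since $1.2\cdot4^{7/5}/(2\pi)>1.33$ and $s\ge4g^2$.

It remains to prove the first claim for $0.1<s<0.41$. Here $\Sigma\ge1/(10s)$, and $m(s)\le0.62(0.41-s)$ by convexity. Using $A\ge s$, we get

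$$\ln\left(As^{-37/30}\Sigma^{m(s)}\right)\ge\tfrac7{30}\ln(1/s)-0.62(0.41-s)\ln(10s).$$

The right side is convex. At $s=0.35$ it exceeds $0.198$ and has derivative between $0$ and $0.004$. It is therefore greater than $\ln1.2$ throughout the range. □

Fix an edge $uv$ with marginals $p,q$, and write $\nu=\nu_{uv}$. The probability of cutting the edge is continuous in the joint distribution of $X_u,X_v$. We may thus assume that $k\ge2$ and that this distribution has full support. Put

$$y_i=\Pr(X_u=X_v=i),\qquad g_i=\sqrt{(p_iq_i-y_i)^+},\qquad c_i=(y_i-p_iq_i)^+,\qquad\delta=\sum_ig_i^2.$$

We have $g_i^2\le(p_i-y_i)(q_i-y_i)$, so $2g_i\le p_i+q_i-2y_i$. It follows that

$$2g_i\le\nu,\qquad\sum_ig_i\le\nu,\qquad\sqrt{\bar p_i\bar q_i}\le\zeta_i:=1-y_i-g_i.\tag{5}$$

Also $c_i\le\min\{p_i\bar q_i,\,q_i\bar p_i\}$.

The following table defines step functions $f(g)$ and $\eta(g)$. The columns $R_1,\dots,R_5$ are explained in Lemma 4. Computed entries are rounded down.

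| $(g_-,g_+]$ | $f$ | $\eta$ | $L$ | $R_1$ | $R_2$ | $R_3$ | $R_4$ | $R_5$ |
|---|---|---|---|---|---|---|---|---|
| (.16, .25] | 1.21 | .80 | 1.218 | .910 | .920 | .938 | .947 | 1.37 |
| (.25, .29] | 1.10 | .87 | 1.102 | .958 | .956 | .968 | .966 | 1.29 |
| (.29, .32] | 1.068 | .89 | 1.069 | .974 | .969 | .979 | .974 | 1.22 |
| (.32, .41] | 1.055 | .91 | 1.057 | .985 | .977 | .982 | .975 | 1.04 |
| (.41, .44] | 1.065 | .95 | 1.068 | .992 | .982 | .978 | .970 | 1.00 |
| (.44, .46] | 1.09 | .96 | 1.096 | .981 | .972 | .965 | .959 | .973 |
| (.46, .475] | 1.125 | .96 | 1.131 | .965 | .959 | .949 | .945 | .948 |
| (.475, .49] | 1.175 | .96 | 1.176 | .949 | .945 | .927 | .926 | .925 |
| (.49, .5] | 1.21 | .97 | 1.259 | .929 | .927 | .911 | .911 | .911 |

Column $L$ is the lower bound on $\gamma/(g(g-0.16))$ given by Lemma 2, using its second estimate in the last four rows. This bound decreases up to $g=0.36$ and increases afterwards, so each entry is a single evaluation. Since $f\le L$, the quantity

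$$\hat\gamma_i=f(g_i)\,g_i(g_i-0.16)$$

is at most the value of $\gamma$ for label $i$. Set $\hat\gamma_i=0$ when $g_i\le0.16$. Evaluation at the left endpoints also shows that

$$\eta(g)\le1-0.605\left(1-\tfrac13\big(0.4+\sqrt{2g}\big)^2\right)^3.\tag{6}$$

**Lemma 3.** *The edge is cut with probability at least $\nu-\delta+\sum_{i:\,g_i>0.16}\hat\gamma_iB_i$, where*

$$B_i=\frac13+\frac{1-\nu-y_i}{3\zeta_i}+\frac{2\eta(g_i)(\delta-g_i^2)}{3\zeta_i^2}.$$

**Proof:** Fix the order. Let $P_i=\sum_{j\succ i}p_j$, $Q_i=\sum_{j\succ i}q_j$ and $t_i=P_i/\bar p_i+Q_i/\bar q_i$. Write the probability that both vertices reject label $i$ as $1-\theta_i$ times its value under independence. For the last label $\theta_i$ is immaterial.

Let $C_i$ be $(p_i+P_i)(q_i+Q_i)$ times the probability of a cut when both vertices start at label $i$. Let $C_i^+$ be the same quantity for the next label, or $0$ if there is none. The edge is cut whenever exactly one vertex accepts $i$. Therefore

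$$C_i=p_iQ_i+q_iP_i+C_i^++\theta_i(2P_iQ_i-C_i^+),\qquad0\le C_i^+\le P_iQ_i.\tag{7}$$

If label $i$ has nonnegative correlation, then $\theta_i\le0$, and Gebelein's inequality gives

$$-\theta_iP_iQ_i\le c_i\sqrt{P_iQ_i/(\bar p_i\bar q_i)}\le c_it_i/2.$$

If it has negative correlation, then $\Pr(\xi>t,\xi'>t')/(\Pr(\xi>t)\Pr(\xi'>t'))$ is nonincreasing in each threshold. The acceptance probabilities are at least $p_i$ and $q_i$, so $\theta_i\ge\hat\theta_i:=\hat\gamma_i/(\bar p_i\bar q_i)$. Note that $\hat\theta_i\in[0,1]$ does not depend on the order.

Put $W_i=p_iQ_i+q_iP_i-c_it_i\ge0$. In both cases (7) gives

$$C_i\ge W_i+(1-\hat\theta_i)C_i^++2\hat\theta_iP_iQ_i.$$

Define

$$Z_i=2P_iQ_i-\sum_{j\succ i}W_j=P_iQ_i+\sum_{j\succ i}(p_jq_j+c_jt_j),$$

so that $0\le Z_i\le2P_iQ_i$. Unrolling the recursion, the probability of a cut is at least

$$\sum_iW_i+\sum_i\hat\theta_iZ_i\prod_{j\prec i}(1-\hat\theta_j)\ \ge\ \sum_iW_i+\sum_i\hat\theta_i\Big(Z_i-2\sum_{j\prec i}\hat\theta_jP_iQ_i\Big).\tag{8}$$

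Now average over the order. First,

$$\mathbb E\sum_iW_i=1-\sum_ip_iq_i-\sum_ic_i=\nu-\delta.$$

Next,

$$\mathbb EZ_i=\frac{\bar p_i\bar q_i}3+\sum_{j\ne i}\left[\frac23p_jq_j+\frac{c_j}6\Big(2-\frac{p_i}{\bar p_j}-\frac{q_i}{\bar q_j}\Big)\right].$$

The bracket is at least $\frac23g_j^2+\frac16(\bar p_i+\bar q_i)y_j$. This is immediate if $c_j=0$. If $c_j>0$, it follows because $c_j/\bar p_j$ and $c_j/\bar q_j$ are at most $c_j+p_jq_j=y_j$. Hence

$$\mathbb EZ_i\ge\tfrac13\bar p_i\bar q_i+\tfrac13\sqrt{\bar p_i\bar q_i}\,(1-\nu-y_i)+\tfrac23(\delta-g_i^2).\tag{9}$$

Finally, for distinct labels with $g_i,g_j>0.16$,

$$
\begin{aligned}
2\hat\theta_j\,\mathbb E[1_{j\prec i}P_iQ_i]&\le\frac{\hat\gamma_j}3\Big(1-\frac{p_i}{\bar p_j}\Big)\Big(1-\frac{q_i}{\bar q_j}\Big)\\
&\le\frac{1.21\,g_j^2}3\Big(1-\frac{0.16}{g_j}\Big)\Big(1-\frac{g_i}{1-g_j}\Big)^2\le\frac23\big(1-\eta(g_i)\big)g_j^2.
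\end{aligned}
$$

The last step uses the arithmetic-geometric mean inequality, the bound $0.16/g_j+2g_i/(1-g_j)\ge(0.4+\sqrt{2g_i})^2$, and (6). Substituting this and (9) into (8), and using (5), proves the lemma. □

**Lemma 4.** *Let $d=\delta/\nu>0.222$ and $\Theta=(d-0.222)/(d-0.16)$. Then $f(g_i)B_i\ge\Theta$ whenever $g_i>0.16$.*

**Proof:** Drop the index, and let $(g_-,g_+]$ be the row of the table containing $g$. Put $a=g/\zeta$, $b=\nu/\zeta$, $X=1/\zeta$ and $a_\pm=g_\pm/(1-g_\pm)$. From $2g\le\nu\le\zeta+g\le1$ we get

$$a_-\le a\le1,\qquad2a\le b\le1+a,\qquad X\ge\max\{1+a,\ a/g_+\}.\tag{10}$$

We can write $B=J+K(d-0.222)$, where

$$J=\frac23-\frac{b-a}3+\frac{2\eta}3(0.222\,bX-a^2),\qquad K=\frac{2\eta}3\,bX.$$

On the region (10) we have $bX\ge4a^2$, so $J>0$. Since $1/\Theta=1+0.062/(d-0.222)$, Cauchy–Schwarz gives

$$B\ge\Theta R^2,\qquad R=\sqrt J+\sqrt{0.062K}.$$

We minimize $R$ over (10). It increases in $X$ and is concave in $b$. So we may take $X$ at its lower bound and $b\in\{1+a,2a\}$.

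For $a\le a_+$ we have $X=1+a$, and both choices of $b$ make $R$ concave in $a$. For $a\ge a_+$ we have $X=a/g_+$, and $R$ is again concave in $a$, except possibly when $b=2a$ and $g_+<0.444$. In that case $R$ is increasing: $\sqrt{0.062K}$ has slope above $0.38$, while $J\ge1/3$ and $dJ/da\ge-1/3$.

The minimum is thus attained at one of the following five points $(a,b,X)$:

$$(a_-,1+a_-,1+a_-),\quad(a_-,2a_-,1+a_-),\quad(a_+,1+a_+,1+a_+),\quad(a_+,2a_+,1+a_+),\quad(1,2,1/g_+).$$

The values of $R$ at these points are the columns $R_1,\dots,R_5$. Every entry satisfies $fR^2\ge1$. □

If $d\le0.222$, Lemma 3 directly gives a cut probability of at least $0.778\nu$. Otherwise, by Lemmas 3 and 4 and by (5), the cut probability is at least

$$\nu-\delta+\Theta\sum_ig_i(g_i-0.16)\ge\nu-d\nu+\Theta(d-0.16)\nu=0.778\,\nu.$$

This proves Theorem 1(a).

## 4. Uniform hypergraphs

Let $r\ge3$. By Lemma 1 of Ageev and Sviridenko (2004), $F_S(x)\ge\lambda_r\nu_S$, so the rule that changes nothing has ratio $\lambda_r$. We first show that near equality forces negative correlations, which a small perturbation can exploit.

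**Lemma 5.** *For every $r\ge3$ there is $\varepsilon_r>0$ such that, for every $k$, some efficiently computable rule has ratio $\lambda_r+\varepsilon_r$.*

**Proof:** Call $p$ *active* if it has coordinates $p_i$ and $p_j$ within $1/(4r)$ of $1-1/r$ and $1/r$, respectively. These labels are then unique. Replace an active $p$ by $p+t\,\mathrm{sgn}(\xi_i)(e_i-e_j)$, where $t>0$ is small and $e_i,e_j$ are unit vectors. Leave other vectors unchanged. By multilinearity,

$$\mathbb EF_S(x')=F_S(x)+Qt^2+O_r(t^3),\qquad Q=O_r(1),\tag{11}$$

uniformly in $k$.

Suppose that $F_S(x)<(\lambda_r+\kappa)\nu_S$, and consider what happens as $\kappa\to0$. Let $q_i=\frac1r\sum_{u\in S}x_{ui}$, numbered in decreasing order, and let $M=r(1-q_1)$. Then $\nu_S\le\min\{1,M\}$ and $F_S(x)\ge1-\sum_iq_i^r$.

The function $\varphi(M)=1-(1-M/r)^r-(M/r)^r$ is strictly concave and symmetric about $r/2$, with $\varphi(0)=0$ and $\varphi(1)=\lambda_r$. If $q_1\le1/2$, then $F_S(x)\ge\varphi(r/2)>\lambda_r$, which is impossible for small $\kappa$. So $M<r/2$, and $F_S(x)\ge\varphi(M)$ forces $M\to1$ and $\nu_S\to1$.

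It also forces near equality in

$$\sum_i\prod_{u\in S}x_{ui}\le\sum_iq_i^r\le q_1^r+q_2^{r-1}(1-q_1)\le q_1^r+(1-q_1)^r.$$

Hence $x_{u1}\to1-1/r$ and $x_{u2}\to1/r$ for all $u\in S$, uniformly in $k$.

The number of vertices with a label other than $1$ has mean $M\to1$ and is positive with probability tending to $1$. So the correlations $\rho_{uv}$ for label $1$ tend to $-1/(r-1)$. For a sufficiently small fixed $\kappa$, all vertices of $S$ are therefore active, and

$$Q=-\sum_{u<v}\frac2\pi\arcsin\rho_{uv}\Big(\prod_{l\ne u,v}x_{l1}+\prod_{l\ne u,v}x_{l2}\Big)$$

is at least a positive constant depending only on $r$. By (11), these edges gain $\Omega_r(t^2)$.

Every other edge has $F_S(x)\ge(\lambda_r+\kappa)\nu_S$. If it has no active vertex, nothing changes. Otherwise $F_S(x)\ge3/(4r)$, so by (11) it loses a fraction $O_r(t^2)$ of its value. A small enough $t$ proves the lemma. □

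For large $r$ a much stronger perturbation is needed. We apply it only with small probability.

**Lemma 6.** *For every $\eta\in(0,1/2)$, all $r\ge r_0(\eta)$ and all $k$, some efficiently computable rule has ratio $\alpha=1-e^{-1}+(3/2-3\eta)/(er)$.*

**Proof:** Choose $\theta>0$ small in terms of $\eta$, and let $\sigma^2=2(1-\eta)/\theta$. Let $h(z)$ be $e^{\sigma z}$, capped at a large constant and normalized to have Gaussian mean $1$. Then $h$ is bounded, say by $b$, and $0\le h'\le\sigma h$. With a large enough cap, $\hat h=\mathbb Eh'$ satisfies $1-2\eta\le\theta\hat h^2/2\le1$. Finally choose $x_0>0$ small in terms of $b$ and $\eta$.

With probability $1-\theta$ the rule changes nothing. With probability $\theta$, each vertex having a label $i$ with $p_i\ge1-x_0$ multiplies its other coordinates by $h(\xi_i)$ and gives the remaining mass to $i$. We call such vertices *perturbed*.

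Suppose that $\mathbb EF_S(x')<\alpha\nu$, where $\nu=\nu_S$. Let label $1$ have the largest total mass on $S$. Put

$$z_u=1-x_{u1},\qquad M=\sum_{u\in S}z_u,\qquad U=\sum_{u\in S}z_u^2,\qquad\Delta=M-\nu.$$

Let $A\subseteq S$ be the random set of vertices with $X_u\ne1$, and let $y_{uv}=\Pr(u,v\in A)$. Then $\mathbb E(|A|-1)^+\le\Delta$.

*Step 1: a first localization.* We have

$$F_S(x)\ge1-(1-M/r)^{r-1}\ge(1-1/r)(1-e^{-M})$$

and $\mathbb EF_S(x')\ge(1-\theta)F_S(x)$. Since $\nu\le\min\{1,M\}$, it follows for large $r$ that $\Delta$ and $1-\nu$ are $O(\theta)$, with an absolute constant.

At least $r/2$ vertices then have $z_u\le4/r$. So the monochromatic terms for labels other than $1$ total at most $(4b/r)^{r/2}=o(1/r)$, with or without the perturbation. Moreover,

$$H_0:=\prod_u(1-z_u)\le e^{-M-U/2},$$

which gives $U=O(\theta)$. In particular, every perturbed vertex of $S$ uses $i=1$.

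Write $h_u=h(\xi_{u1})$. Let $z'_u=z_uh_u$ for perturbed vertices and $z'_u=z_u$ for the others, and let $H_1=\mathbb E\prod_u(1-z'_u)$. Put $\Xi=\Delta+(1-\nu)+U$. Expanding the exponential, we obtain

$$\mathbb EF_S(x')-(1-e^{-1})\nu\ge\frac\Delta e+\Big(1-\frac2e\Big)(1-\nu)+\frac U{2e}-\theta(H_1-H_0)-O(\Xi^2)-o(1/r),\tag{12}$$

where the constant in $O(\Xi^2)$ is absolute.

*Step 2: the loss from positive correlations.* Let $\rho_{uv}$ be the correlation for label $1$, and let $\Pi_{uv}=\prod_{l\ne u,v}(1-z'_l)$. Let $\mathbb E_t$ denote expectation with all correlations between distinct vertices multiplied by $t$. The Plackett–Slepian formula gives

$$H_1-H_0=\int_0^1\sum_{u<v}\rho_{uv}z_uz_v\,\mathbb E_t[h'_uh'_v\Pi_{uv}]\,dt,\tag{13}$$

where the sum is over perturbed vertices with $z_u,z_v>0$. For these,

$$\rho_{uv}z_uz_v\le\frac{y_{uv}(z_u+z_v)}{2(1-x_0)}.$$

So the integrand in (13) is at most

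$$\frac{\sigma^2}{2(1-x_0)}\sum_{u\ne v}y_{uv}\,\mathbb E_t[h_uz'_v\Pi_{uv}].$$

For any set of $m$ perturbed vertices and any $u$ in it, the sum of $z'_v\Pi_{uv}$ over its other members is at most $\min\{(m-1)bx_0,\ e^{bx_0-1}\}$. The second bound uses $ze^{-z}\le e^{-1}$. If $x_0$ is small, $m$ times this minimum is at most $(1+\eta/4)(m-1)/e$ for every $m\ge1$. Applying this to the perturbed members of $A$ and averaging over $A$ gives

$$\theta(H_1-H_0)\le(1-\eta/2)\Delta/e.$$

Since $\Xi=O(\theta)$ and $\theta$ is small in terms of $\eta$, (12) now forces $\Xi=O(1/r)$. From here on constants may depend on $\eta$.

*Step 3: the gain from negative correlations.* Now $\max z_u=O(r^{-1/2})$, so all vertices of $S$ are perturbed. We have

$$\sum_{u\ne v}\sqrt{z_uz_v}\,y_{uv}\le M\Delta,\qquad\frac{M^3}r-U^{3/2}\le\sum_{u\ne v}(z_uz_v)^{3/2}\le MU.$$

Therefore

$$\sum_{u\ne v}|\rho_{uv}|z_uz_v=O(1/r),\qquad\sum_{u\ne v}\rho_{uv}z_uz_v\le\Delta-\frac1r+o(1/r).\tag{14}$$

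If $A'$ is an independent copy of $A$, then

$$\sum_{u\ne v}y_{uv}^2=\mathbb E\big[|A\cap A'|(|A\cap A'|-1)\big]\le2\Delta^2.$$

Hence $\sum_{u\ne v}\rho_{uv}^2z_uz_v=O(\Delta^2+U^2)=O(r^{-2})$.

By (14) and Gebelein's inequality, $\sum z'_u$ has variance $O(1/r)$ under every $\mathbb E_t$. So $\Pi_{uv}\to e^{-1}$ in mean, uniformly in $u,v,t$, and

$$\mathbb E_t[h'_uh'_v\Pi_{uv}]=\hat h^2/e+O(|\rho_{uv}|)+o(1).$$

Substituting in (13) gives

$$\theta(H_1-H_0)\le\frac\Delta e-\frac{1-2\eta}{er}+o(1/r).$$

Since $U\ge M^2/r$, the right side of (12) is at least $(3/2-2\eta-o(1))/(er)$. For large $r$ this contradicts our assumption. □

Lemmas 1, 5 and 6 prove Theorem 1(b) and (c).

We finish with the matching upper bound. The argument is the pairwise independence reduction of Austrin and Mossel (2009). The size constraint is handled by averaging, as in Austrin and Stanković (2019). A proof of the Unique Games Conjecture has been announced (OpenAI, 2026), but we keep it as a hypothesis.

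**Theorem 2.** *Assume the Unique Games Conjecture. Let $r\ge4$ and $\mu=1/(r-1)$. Even for $k=2$, it is NP-hard to approximate the $r$-uniform problem within any constant greater than*

$$\frac{1-(1-\mu)^r}{1-\mu^2}=1-e^{-1}+\frac3{2er}+O(r^{-2}).$$

**Proof:** Fix $\varepsilon>0$ and let $\Omega=[r-1]$. Define a distribution on $\Omega^r$ as follows. With probability $\mu^2$, all coordinates equal $1$. Otherwise one random coordinate equals $1$, and the others are independent and uniform on $\Omega\setminus\{1\}$. The coordinates are uniform and pairwise independent. Mix this distribution with the uniform one, of weight $\varepsilon$, and call the result $\mathcal D$.

We use the following result of Mossel (2010). There are $\tau>0$ and $d$, depending only on $\mathcal D$ and $\varepsilon$, such that if $f:\Omega^R\to[0,1]$ has all its degree-at-most-$d$ influences at most $\tau$, then

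$$\Big|\mathbb E\prod_{j=1}^rf(z^j)-(\mathbb Ef)^r\Big|\le\varepsilon.$$

Here the $R$ columns of $(z^1,\dots,z^r)$ are drawn independently from $\mathcal D$.

Take a biregular unique game with sides $\mathcal A,\mathcal B$, label set $[R]$ and constraints $\pi_{ab}(\ell(b))=\ell(a)$. By the conjecture, for every $\varepsilon'>0$ and suitable $R$, it is NP-hard to distinguish value at least $1-\varepsilon'$ from value at most $\varepsilon'$.

Our vertex set is $V=\mathcal B\times\Omega^R\times[N]$, where $N\ge r^2/\varepsilon$. The sizes are $\mu|V|$ and $(1-\mu)|V|$. To sample an edge, choose a uniform $a\in\mathcal A$, independent neighbours $b_1,\dots,b_r$, strings $z^1,\dots,z^r$ as above, and independent uniform $c_1,\dots,c_r\in[N]$. The edge consists of the vertices $(b_j,z^j\circ\pi_{ab_j},c_j)$, and its weight is its probability. Discard edges with repeated vertices, which have total weight at most $\varepsilon$.

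If a labelling $\ell$ has value at least $1-\varepsilon'$, the set $\{(b,z,c):z_{\ell(b)}=1\}$ has size $\mu|V|$ and cuts weight at least $1-\mu^2-2\varepsilon-r\varepsilon'$.

Conversely, suppose that the game has value at most $\varepsilon'$, and take any feasible partition. Let $f_b(z)$ be the fraction of $c$ for which $(b,z,c)$ lies in the second part. Let $f_a(z)$ be the average of $f_b(z\circ\pi_{ab})$ over the neighbours $b$ of $a$.

Suppose that more than an $\varepsilon$ fraction of the $f_a$ have a low-degree influence above $\tau$. Label each such $a$ by that coordinate. Label each $b$ at random among its at most $2d/\tau$ coordinates of low-degree influence at least $\tau/2$. By convexity of influences, this satisfies an expected fraction at least $\varepsilon\tau^2/(4d)$ of the constraints, which is impossible for small $\varepsilon'$.

By Mossel's result and Jensen's inequality, the probability that a sampled edge lies in the second part is therefore at least

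$$\mathbb E_a(\mathbb Ef_a)^r-2\varepsilon\ge(1-\mu)^r-2\varepsilon.$$

So the cut has weight at most $1-(1-\mu)^r+2\varepsilon$. Taking $\varepsilon$ and $\varepsilon'$ small proves the theorem. □
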